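# Quasi-Polynomial-Time Learning of Margin Classifiers from Complementary Labels with an Unknown Transition Matrix and Fixed-Rank Instance-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Robust losses can preserve the risk minimizer when the transition matrix of complementary labels is misspecified, but this does not show that the minimizer can be found. We study that question for $K$ classes that are pairwise linearly separable with a margin. Labels follow an unknown, well-conditioned transition matrix. At each instance, an adversary may rescale the relevant row within polynomial bounds and shift it inside an unknown subspace of fixed dimension. We extend the weight vector of weighted symmetric losses to a *weight space*. Suppose that each unit vector of this space has at least three non-negligible entries, and that the true class remains the least likely label by an inverse-polynomial gap. Then descent on one fixed loss learns the true classifier in time quasi-polynomial in all parameters, including $K$. Conversely, if some nonzero vector of the weight space has at most two nonzero entries, statistical query algorithms need cost $\exp(\Omega(\gamma^{-1/2}))$ to reach a small multiple of $\gamma^{1/4}$ in error at margin $\gamma$, even when the matrix and the subspace are known.

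**key words:** *complementary label, instance-dependent noise, robust loss function, statistical query*

## 1. Introduction

A complementary label names a class to which an instance does not belong [2], [3]. When the transition matrix of such labels is known, loss correction recovers the ordinary risk [4]. Ishiguro et al. [1] considered the case where this matrix is wrong. Extending the symmetric losses of Ghosh et al. [5], they found conditions under which the optimal classifier still minimizes the noisy risk. They also noted that these losses may be difficult to optimize [6]. This leaves a basic question: under which unknown noise processes can the optimal classifier be *computed*?

Published distribution-free answers cover special cases. With a known invertible matrix, margin classifiers are learnable in polynomial time [7]. Unknown matrices can be identified under suitable conditions [8], but those guarantees are statistical. Singular matrices can make linear classification hard for statistical query (SQ) algorithms [9].

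For instance-dependent noise, the best understood case is binary Massart noise. There, error close to the upper bound on the noise rate is efficiently attainable [10], whereas optimal error is SQ-hard [11]–[13]. One might therefore expect every adversarial dependence on the instance to prevent efficient recovery of the true classifier.

In this paper, we show that this expectation is wrong. For instance-dependent noise of fixed rank and classes with a margin, we locate the boundary exactly. It is determined by a generalization of the weight vector of [1].

- Under a *three-label condition* on the weights, and the conditioning and gap assumptions of Sect. 3.1, the true classifier is learnable in quasi-polynomial time (Theorem 1). The bound is also quasi-polynomial in the number of classes. The algorithm is given no estimate of the transition matrix and no information on the directions in which it varies.
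- If a nonzero weight vector involves at most two labels, the SQ cost is exponential in a power of the inverse margin (Theorem 2).

For example, suppose that one complementary label is flipped at an instance-dependent rate. Learning is exponentially hard if it is always flipped to one particular label. It takes quasi-polynomial time if the flips are divided equally between two labels.

Theorem 1 is the main contribution. Its algorithm uses tests that depend on the current prediction, an idea from multicalibration [15], [16]. Its analysis uses rational approximation of the sign function [17], as applied to intersections of halfspaces in [18], [19]. The new step is an induction over products of minors, which shows that the predictions at every approximately stationary point lie near $K$ unknown low-dimensional subspaces. Theorem 2 adapts known hidden-direction constructions [12], [13], [20] to show that the condition is sharp.

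## 2. Background

In this section, we review the weighted symmetric condition and define the noise and computation models.

### 2.1 Noisy Complementary-Label Learning

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. The instance $X$ has an arbitrary distribution on $\mathcal X$, and its true label is $Y=f^*(X)$. The learner observes $(X,\widetilde Y)$. The *error* of a classifier $f$ is $\mathbb P(f(X)\ne Y)$.

For a row-stochastic matrix $T$, write $T_y=T^\top e_y$ for its $y$-th row. Uniform complementary labels correspond to
$$\overline T=(\mathbf 1\mathbf 1^\top-I)/(K-1).$$
Unmarked norms are Euclidean norms or operator norms.

A loss $\ell$ is *weighted symmetric* if $\sum_y w_y\ell(y,\cdot)$ is constant, and *symmetric* if this holds with $w=\mathbf 1$. For backward correction by $T$, the weight vector used in [1] is $w=T^{-\top}\mathbf 1$. The relaxed condition of [1] only requires the sum to be bounded.

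### 2.2 Instance-Dependent Noise and the Weight Space

Let $p(x)\in\mathbb R^K$ be the distribution of $\widetilde Y$ given $X=x$. We assume
$$p(x)=\rho(x)\,T_{f^*(x)}+b(x),\qquad b(x)\in B. \tag{1}$$
Here $T$ is invertible and $B\subseteq\mathbb R^K$ is a linear subspace of dimension at most $r$. The functions $\rho>0$ and $b$ need only be measurable and make $p(x)$ a probability vector. All of $T$, $B$, $\rho$ and $b$ are unknown.

For example, (1) covers careful annotators who follow $T$, together with $r$ groups who answer from their own label preferences. The proportions of the groups may vary arbitrarily with $x$.

We define the *weight space* by
$$\mathcal W:=T^{-\top}B. \tag{2}$$
For $B=\operatorname{span}\{\mathbf 1\}$, it is the line spanned by the weight vector of [1].

### 2.3 Statistical Queries

An SQ algorithm [14] submits functions $\psi:\mathcal X\times\mathcal Y\to[-1,1]$ and receives $\mathbb E\,\psi(X,\widetilde Y)$ up to a tolerance. Its *cost* is at most $n$ if it makes at most $n$ queries, each with tolerance at least $1/n$. By Hoeffding's inequality, it can be simulated from $\operatorname{poly}(n)$ examples. Running time counts real arithmetic operations, square roots and Gaussian draws at unit cost.

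## 3. Learning with the Spherical Loss

In this section, we state the sufficient condition, give the algorithm, and show that the condition is necessary.

### 3.1 Three-Label Condition

We use a single size parameter $N\ge\max\{d,K,3\}$ and put $L=\log N$. Consider the following assumptions.

- **(A1) Margin.** There are vectors $a_{ij}=-a_{ji}$ with $\|a_{ij}\|\le1$ such that $\langle a_{Yj},X\rangle\ge\gamma\ge1/N$ almost surely for all $j\neq Y$.
- **(A2) Conditioning.** $\|T^{-1}\|\le N$, and $1/N\le\rho(X)\le N$ almost surely.
- **(A3) Three-label condition.** Deleting any two coordinates of any $v\in\mathcal W$ leaves a vector of norm at least $\|v\|/N$.
- **(A4) Gap.** $p_j(X)-p_Y(X)\ge1/N$ almost surely for all $j\ne Y$.

Multiclass linear classifiers with a margin satisfy (A1). Assumption (A4) is a quantitative form of the inequality $T_{ii}<T_{ij}$ in [1, Corollary 1]. We use it only to name the classes after separating them.

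**Theorem 1.** *Fix $r\ge0$, and suppose that (1) and (A1)–(A3) hold. Algorithm 1, given only $d,K,r$ and $N$, has SQ cost, sample size and running time*
$$\exp\big(O(\log^{2r+6}N)\big),$$
*where the constant depends only on $r$. With probability at least $0.9$, the following hold.*

*(i) It partitions $\mathcal X$ into cells such that some classifier that is constant on each cell has error at most $2N^{-4}$.*

*(ii) If (A4) also holds, the classifier it returns has error at most $1/N$.*

Any target error $\varepsilon$ is obtained by taking $N\ge1/\varepsilon$. The returned classifier need not be linear.

### 3.2 Algorithm

We use the spherical loss [21],
$$\ell(\widetilde y,v)=1-v_{\widetilde y}/\|v\|,\qquad v\in U^\perp\setminus\{0\}. \tag{3}$$
By default $U=\{0\}$, and then $\ell$ satisfies the relaxed condition of [1]. If $\mathbf 1\in B$, Theorem 1 also holds with $U=\operatorname{span}\{\mathbf 1\}$, and then $\ell$ is exactly symmetric. In both cases $U\subseteq B$.

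The model is a map $h$ from $\mathcal X$ to the unit sphere of $U^\perp$. Let $\Pi_h$ be the orthogonal projection onto $(U+\mathbb Rh)^\perp$. We set
$$\zeta=e^{-C_0L^2},\qquad D=\lceil C_1L^{2r+5}\rceil,\qquad \beta=e^{-C_1L^{2r+6}}, \tag{4}$$
where first $C_0\ge4$ and then $C_1$ are chosen sufficiently large in terms of $r$.

**Algorithm 1** Descent on the spherical loss

1. Draw $Z\in\mathbb R^{(r+2)\times K}$ with independent standard Gaussian entries. Declare failure if $\|Z\|>R_0:=10(r+2)N$. Tile $\mathbb R^{r+2}$ by half-open cubes of side $\zeta$. Let $\mathcal Q$ consist of the cubes that meet the ball of radius $R_0$ about the origin.
2. Initialize $h$ to a constant unit vector in $U^\perp$.
3. For each $Q\in\mathcal Q$, each monomial $M$ of degree at most $D$ in $d+K$ variables, and each label $a$, put
$$g(x)=\mathbb 1[Zh(x)\in Q]\;M(x,h(x))\;\Pi_{h(x)}e_a .$$
Estimate $\mathbb E\,g_{\widetilde Y}(X)$ within $\beta/4$.
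4. If some estimate has absolute value at least $3\beta/4$, let $\eta$ be $\beta/2$ times its sign. Replace $h(x)$ by $(h(x)+\eta g(x))/\|h(x)+\eta g(x)\|$ and return to Step 3.
5. For each $Q$ and $j$, estimate $\mathbb E\big[\mathbb 1[Zh(X)\in Q]\,(\mathbb 1[\widetilde Y=j]-1/K)\big]$ within $\beta$. On the cell $\{x:Zh(x)\in Q\}$, predict a label $j$ with the smallest estimate.

The quantities in Step 3 are, up to sign, directional derivatives of the noisy risk.

The analysis consists of three lemmas (see Appx. A for their proofs). For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. For a vector of polynomials, we sum this over the components.

**Lemma 1.** *Algorithm 1 makes at most $16/\beta^2$ updates. Let $h=h(X)$ be the final model. For every union $\mathcal A$ of cubes and every $\mathbb R^K$-valued polynomial $\varphi(x,h)$ of degree at most $D$,*
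$$\big|\mathbb E\big[\mathbb 1[Zh\in\mathcal A]\,\langle\Pi_h\varphi(X,h),p(X)\rangle\big]\big|\le\beta|\mathcal Q|\,\|\varphi\|_1. \tag{5}$$

The next lemma is the central step. Put $V_y:=B+\mathbb RT_y$.

**Lemma 2.** *Assume (A1)–(A3). For every $C_0\ge4$, if $C_1$ is sufficiently large, then $\beta|\mathcal Q|\le\zeta$ and the final model satisfies*
$$\mathbb P\big(\operatorname{dist}(h(X),V_Y)>\zeta\big)\le\zeta .$$

Thus the predictions lie near $K$ subspaces of dimension at most $r+1$. This is why a grid in only $r+2$ random coordinates suffices. The subspaces intersect in $B$, so it remains to show that few predictions are trapped near $B$.

**Lemma 3.** *Assume (A1)–(A3), and let $C_0$ and then $C_1$ be sufficiently large. With probability at least $0.98$ over $Z$, Step 1 does not fail and conclusion (i) of Theorem 1 holds.*

### 3.3 Necessity of the Three-Label Condition

**Theorem 2.** *Fix an invertible $T$ with $T_{yy}<T_{yj}$ for all $j\ne y$. Fix $B$ such that $\mathcal W$ contains a nonzero vector with at most two nonzero entries. There is $c>0$ such that the following holds for all sufficiently small $\gamma$.*

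*For every randomized SQ algorithm of cost at most $\exp(c\gamma^{-1/2})$, there are a problem of the form (1) and a valid oracle on which its error exceeds $c\gamma^{1/4}$ with probability at least $1/2$. The problem satisfies (A1), (A2) and (A4) with $N=1/\gamma$. The algorithm may know $T$ and $B$.*

Suppose instead that $T$ and $B$ are fixed and every nonzero vector of $\mathcal W$ has at least three nonzero entries. Then (A3) holds for all large $N$, by compactness of the unit sphere of $\mathcal W$. The two theorems therefore give a dichotomy.

**Corollary 1.** *Fix $K$, $B$, and an invertible $T$ with $T_{yy}<T_{yj}$ for all $j\neq y$. Consider learning to error $1/N$, with probability $0.9$, all problems (1) that satisfy (A1), (A2) and (A4). If every nonzero vector of $\mathcal W$ has at least three nonzero entries, the SQ cost is $\exp(\log^{O(1)}N)$. Otherwise it is $\exp(\Omega(\sqrt N))$.*

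## 4. Examples

In this section, uniform complementary labels are corrupted at an arbitrary instance-dependent rate $\eta(x)$, and (A1) is assumed. Since $\overline T^{-1}=\mathbf 1\mathbf 1^\top-(K-1)I$, we have $\mathcal W=B$ in each example.

**Symmetric flips.** With probability $\eta(x)$, the label is replaced by a uniformly chosen different label. Then
$$\rho(x)=1-\frac{K\eta(x)}{K-1},\qquad B=\operatorname{span}\{\mathbf 1\}.$$
Theorem 1 applies when $K\ge3$ and $\rho$ has an inverse-polynomial lower bound. For $K=2$ this is Massart noise, and Theorem 2 applies.

**Flips to one label.** Label $j$ is replaced by label $i$ with probability $\eta(x)$. Then $B=\operatorname{span}\{e_i-e_j\}$. The problems constructed in Appx. A.5 have exactly this form. Learning is therefore SQ-hard for each fixed $K$, even when $\eta(x)$ is bounded by an arbitrarily small positive constant.

**Flips to two labels.** With probability $\eta(x)\le1/2$, label $j$ is replaced by $i$ or $l$, chosen by a fair coin. Then $B=\operatorname{span}\{e_i+e_l-2e_j\}$, so (A3) holds. The gap in (A4) is at least $1/(4(K-1))$. Theorem 1 applies without knowledge of $i$, $j$ or $l$.

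## 5. Conclusion

We studied the computation of margin classifiers from complementary labels with an unknown invertible transition matrix and instance-dependent noise of fixed rank. The weight vector of [1], extended to a subspace, determines whether the SQ cost is at most quasi-polynomial or is exponential in a power of the inverse margin. In the first case, one fixed loss can be trained without estimating the noise beforehand.

We do not obtain polynomial time, and the exponent of the logarithm grows with $r$. Whether either limitation can be removed is open. The lower bound applies only to SQ algorithms.

## Appendix A: Proofs

In Appxs. A.1–A.4, we put $k=\dim B+2\le r+2$, and unspecified constants depend only on $r$. Assumption (A3) implies $K\ge k$. Let $W$ be a $K\times(k-2)$ matrix whose columns are an orthonormal basis of $\mathcal W$. By (A3), the matrix $W_{-y}$ obtained by deleting row $y$ has all singular values at least $1/N$. Empty determinants equal one.

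We will use the following consequence of (1). If $\Phi\perp\mathcal W$, then
$$T^{-1}\Phi\perp B,\qquad \langle T^{-1}\Phi,p(X)\rangle=\rho(X)\Phi_Y. \tag{6}$$
We also use the following polynomials, which are constructed in Appx. B.

**Lemma 4.** *Assume (A1), and let $I$ be a set of at most $k$ labels. There are polynomials $G_j(x)$, $j\in I$, of degree $O(L)$ and with $\|G_j\|_1\le e^{O(L^2)}$, such that almost surely on $\{Y\in I\}$,*
$$G_Y(X)\ge1,\qquad |G_j(X)|\le G_Y(X)/(2k)\quad(j\in I\setminus\{Y\}).$$

### A.1 Proof of Lemma 1

*Proof.* Each direction satisfies $\|g\|\le1$, $g\perp h$ and $g\in U^\perp$. The updated model $h'$ therefore satisfies
$$\|h'-h-\eta g\|=\|h+\eta g\|-1\le\eta^2/2.$$
At an update, the true value of $\mathbb E g_{\widetilde Y}$ has the sign of $\eta$ and magnitude at least $\beta/2$. Hence $\mathbb E h_{\widetilde Y}\in[-1,1]$ increases by at least $\beta^2/4-\beta^2/8=\beta^2/8$. This bounds the number of updates.

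At termination, every direction has $|\mathbb E\langle g,p(X)\rangle|\le\beta$. Expanding $\varphi$ into monomials and summing over the cubes in $\mathcal A$ gives (5). □

### A.2 Proof of Lemma 2

*Proof.* Put $\xi=T^{-\top}h/N$, so that $\|\xi\|\le1$. Let $\mathbb E_\mu[\,\cdot\,]:=\mathbb E[\rho(X)\,\cdot\,]/N$. The measure $\mu$ has mass at most one, and its density with respect to the law of $X$ is at least $N^{-2}$.

**Step 1: tests from minors.** Fix a set $S$ of $k$ labels. Define $c=c^S(h)\in\mathbb R^K$ by
$$\langle c,z\rangle=\det[\,z,\;W,\;\xi\,]_S\qquad(z\in\mathbb R^K),$$
where the subscript selects the rows in $S$. Then $c$ is supported on $S$ and is orthogonal to $\mathcal W$ and $\xi$. Each $c_j$ is a linear form in $h$. By Hadamard's inequality, $|c_j|\le1$ for every unit $h$, and hence $\|c_j\|_1\le N$.

Let $P(x,h)$ have degree at most $D-1$, and put $\varphi=P\,T^{-1}c$. By (6), $\varphi\perp B$. Also,
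$$\langle\varphi,h\rangle=NP\langle c,\xi\rangle=0.$$
Thus $\Pi_h\varphi=\varphi$. Since $\|\varphi\|_1\le N^4\|P\|_1$, Eqs. (5) and (6), applied with all cubes, give
$$\big|\mathbb E_\mu[P\,c_Y]\big|\le\beta'\|P\|_1,\qquad \beta':=N^3|\mathcal Q|\beta. \tag{7}$$

**Step 2: induction over products.** For $I\subseteq S$, put $\pi_I=\prod_{j\in I}c_j$. Define
$$\varepsilon_u=\max_{I\subseteq S,\ |I|=u}\mathbb E_\mu\big[\mathbb 1[Y\in I]\,|\pi_I|\big]\quad(1\le u\le k),\qquad\varepsilon_{k+1}=0.$$
We claim that there is a constant $C\ge1$ such that, for $0<\delta\le1/N$ and $D\ge CL\log(1/\delta)$,
$$\max\{\varepsilon_{u+1},\beta'\}\le\delta^{CL^2}\quad\Longrightarrow\quad\varepsilon_u\le\delta. \tag{8}$$

Fix $I$ with $|I|=u$, take the polynomials of Lemma 4, and let $n=\lceil3\log_2(1/\delta)\rceil$. There is an integer $m\ge6$, with $m=O(L^2)$ uniformly in $\delta$, such that
$$\Gamma:=\sum_{j\in I}\|G_j\|_1^{\,n}\le\delta^{-m}.$$
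We apply (7) to
$$P=\pi_I^{2m}\sum_{j\in I}G_j^{\,n}c_j .$$
Its degree is $O(L\log(1/\delta))$. Moreover, $\|P\|_1\le\Gamma N^{2mk+1}\le\delta^{-O(L^2)}$.

Consider the value of $Pc_y$ on class $y$. For $y\in I$, Lemma 4 gives
$$\sum_{j\in I\setminus\{y\}}|G_j|^n\le2^{-n}G_y^n\le\delta^3G_y^n.$$
There are four cases.

- If $y\in I$ and $|c_y|\ge2\delta^3$, then $|\pi_I|\le|c_y|$ gives
$$Pc_y\ge\pi_I^{2m}G_y^n\,(c_y^2-\delta^3|c_y|)\ge\tfrac12\pi_I^{2m+2}.$$
- If $y\in I$ and $|c_y|<2\delta^3$, then $|\pi_I|\le\delta^2$. Thus $|Pc_y|\le\Gamma\delta^{4m}\le\delta^{3m}$, and
$$Pc_y\ge\tfrac12\pi_I^{2m+2}-2\delta^{3m}.$$
- If $y\in S\setminus I$, then $|Pc_y|\le\Gamma|\pi_{I\cup\{y\}}|$.
- If $y\notin S$, then $Pc_y=0$.

Combining these with (7), we obtain
$$\mathbb E_\mu\big[\mathbb 1[Y\in I]\,\pi_I^{2m+2}\big]\le4\delta^{3m}+2k\Gamma\varepsilon_{u+1}+2\beta'\|P\|_1 .$$
Under the hypothesis of (8), the right-hand side is at most $\delta^{2m+2}$ if $C$ is large enough. Jensen's inequality now proves (8).

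Set $\delta_1=\zeta^2N^{-2r-6}$ and $\delta_{u+1}=\delta_u^{CL^2}$. Then $\log(1/\delta_u)=O(C_0L^{2u})$ for $u\le k+1$. Also, $|\mathcal Q|=e^{O(C_0L^2)}$. For large $C_1$, the choices in (4) therefore ensure
$$D\ge CL\log(1/\delta_k),\qquad \beta'\le\delta_{k+1}\le\zeta.$$
In particular, $\beta|\mathcal Q|\le\zeta$. Applying (8) for $u=k,k-1,\dots,1$ gives
$$\mathbb E_\mu\big[\mathbb 1[Y=y]\,|c^S_y|\big]\le\delta_1\qquad\text{for all }S\text{ and all }y\in S. \tag{9}$$

**Step 3: from minors to distance.** Up to sign, the numbers $c_y^S$ with $S\ni y$ are the maximal minors of $[W_{-y},\xi_{-y}]$. The Cauchy–Binet formula gives
$$\sum_{S\ni y}(c_y^S)^2=\det(W_{-y}^\top W_{-y})\,\operatorname{dist}(\xi,\ \mathcal W+\mathbb Re_y)^2 .$$
The determinant is at least $N^{-2r}$. The map $NT^\top$ has norm at most $N^2$, sends $\xi$ to $h$, and sends $\mathcal W+\mathbb Re_y$ onto $V_y$. Therefore,
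$$\operatorname{dist}(h,V_y)\le N^{r+2}\sum_{S\ni y}|c_y^S|.$$
There are at most $N^{r+2}$ pairs $(y,S)$. By (9) and the lower bound on the density of $\mu$,
$$\mathbb E\operatorname{dist}(h(X),V_Y)\le N^{2r+6}\delta_1=\zeta^2.$$
Markov's inequality completes the proof. □

### A.3 Proof of Lemma 3

*Proof.* **Step 1: the random projection.** Markov's inequality for the squared Frobenius norm shows that $\|Z\|\le R_0$ with probability at least $0.99$.

Consider a Gaussian matrix with $r+2$ rows and $m\le r+2$ columns. Its least singular value is at least $m^{-1/2}$ times the smallest distance from a column to the span of the others. Each such distance stochastically dominates $|\mathcal N(0,1)|$. Hence the least singular value is below $s$ with probability at most $m^{3/2}s$.

Each $V_i+V_j$ has dimension at most $r+2$. By a union bound, with probability at least $0.99$,
$$\|Zv\|\ge\frac{\|v\|}{100(r+2)^{3/2}N^2}\qquad\text{for all }i,j\text{ and }v\in V_i+V_j. \tag{10}$$
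Fix $Z$ with both properties.

**Step 2: mixed cubes lie near $B$.** Call $x$ *good* if $\operatorname{dist}(h(x),V_{f^*(x)})\le\zeta$. Call a cube *mixed* if its cell contains good points of two different classes.

Let $x$ be a good point of class $i$ in a mixed cell. This cell contains a good point $x'$ of some class $j\neq i$. Take $v\in V_i$ and $v'\in V_j$ within $\zeta$ of $h(x)$ and $h(x')$, respectively. Then $\|Z(v-v')\|=O(N\zeta)$, so (10) gives $\|v-v'\|=O(N^3\zeta)$.

Write $v\in\alpha T_i+B$ and $v'\in\alpha'T_j+B$. For some $w\in\mathcal W$, the vector
$$T^{-\top}(v-v')=\alpha e_i-\alpha'e_j+w$$
has norm $O(N^4\zeta)$. Deleting coordinates $i,j$ and using (A3) gives $\|w\|=O(N^5\zeta)$. Hence $|\alpha|=O(N^5\zeta)$, and
$$\operatorname{dist}(h(x),B)=O(N^5\zeta). \tag{11}$$

**Step 3: mixed cubes have small mass.** Fix a label $i$. By the Cauchy–Binet formula, some set $J$ of $k-2$ labels with $i\notin J$ satisfies $|\det W_J|\ge N^{-2r}$. Cramer's rule then gives a constant vector $\sigma\perp\mathcal W$, supported on $I=J\cup\{i\}$, with $\sigma_i=1$ and $|\sigma_j|\le N^{2r}$.

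Using Lemma 4, put
$$P=\sum_{j\in I}\operatorname{sign}(\sigma_j)G_j,\qquad\varphi=P\,T^{-1}\sigma.$$
Almost surely, $P\sigma_Y\ge|\sigma_Y|/2$. By (6), we have $\varphi\perp B$ and
$$\langle\varphi,p(X)\rangle\ge\mathbb 1[Y=i]/(2N).$$
Moreover, $\varphi$ has degree $O(L)$ and $\|\varphi\|_1\le\Lambda=e^{O(L^2)}$. The constant in this exponent does not depend on $C_0$.

Since $\varphi\perp B$, we have
$$\|\varphi-\Pi_h\varphi\|=|\langle\varphi,h\rangle|\le\Lambda\operatorname{dist}(h,B).$$
Let $\mathcal A$ be the union of the mixed cubes. We use (11) on good points and $\operatorname{dist}(h,B)\le1$ on the others. Then (5) and Lemma 2 give
$$\mathbb P(Zh\in\mathcal A,\ Y=i)\le2N\Lambda\big(\beta|\mathcal Q|+O(N^5\zeta)+\zeta\big)\le N^{-5},$$
provided that $C_0$ is sufficiently large.

Summing over $i$, the mixed cells have mass at most $N^{-4}$. On each remaining cell, predict the common class of its good points, or any class if it has none. The resulting error is at most $N^{-4}+\zeta\le2N^{-4}$. □

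### A.4 Proof of Theorem 1

*Proof.* Each round of Algorithm 1 examines at most $K|\mathcal Q|(2N+1)^D$ directions. There are at most $16/\beta^2+1$ rounds. The model $h$ is evaluated by replaying its updates. The stated bounds on cost and time now follow from (4). Using fresh examples for each query, all estimates are accurate with probability at least $0.99$, within the same bounds.

Lemma 3 proves (i). Let $f_0$ be the classifier in (i), and let $\widehat f$ be the output. Step 5 minimizes $\mathbb E\,p_{f(X)}(X)$ over classifiers that are constant on cells, up to an error of $2\beta|\mathcal Q|\le2N^{-4}$. Under (A4),
$$\frac{\mathbb P(\widehat f(X)\ne Y)}{N}\le\mathbb E\big[p_{\widehat f(X)}(X)-p_Y(X)\big]\le\mathbb P(f_0(X)\ne Y)+2N^{-4}\le4N^{-4}.$$
Since $N\ge3$, this proves (ii). □

### A.5 Proof of Theorem 2

*Proof.* **Step 1: reduction to two labels.** By assumption, there are $i\ne j$ and $\alpha\in\mathbb R$ with $T_j-\alpha T_i\in B$. Note that
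$$(1-\eta)T_i+\eta T_j=(1-\eta+\alpha\eta)T_i+\eta(T_j-\alpha T_i).$$
Fix a small $\kappa\in(0,1/2]$. For $0\le\eta\le2\kappa$, this vector has the form (1) for class $i$, with $\rho\in[1/2,2]$ and a constant positive gap in (A4).

We use only the classes $i$ and $j$. An intermediate label $Y'$ is obtained by changing $i$ to $j$ with probability $\eta(X)\le2\kappa$, and $\widetilde Y$ is then drawn from $T_{Y'}$. Every query on $(X,\widetilde Y)$ can be simulated by one query on $(X,Y')$. It thus suffices to prove the lower bound for the latter.

**Step 2: one-dimensional densities.** Let $n=\lfloor(100\gamma)^{-1/2}\rfloor$ and $\lambda=\sqrt n$. Fix two smooth, even, nonnegative functions:

- $\chi$, which is $2\pi$-periodic, has mean one, and vanishes on $[-1,1]$;
- $\phi$, which is supported in $[-1/4,1/4]$ and has integral one.

Put $q(s)=\kappa\phi(\lambda s)$ and $\widehat q(\omega)=\int q(s)e^{-\mathrm i\omega s}\,ds$. The low-frequency part
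$$q_0(s)=\frac1{2\pi}\int_{-\lambda}^{\lambda}\widehat q(\omega)e^{\mathrm i\omega s}\,d\omega$$
is real and even. Since $|\widehat q|\le\kappa/\lambda$, it satisfies $|q_0|\le\kappa/\pi$. Define the nonnegative functions
$$F_i(s)=\chi(2\lambda s),\qquad F_j(s)=q(s)+(\kappa-q_0(s))\chi(2\lambda s).$$
The nonconstant frequencies of $\chi(2\lambda s)$ are nonzero multiples of $2\lambda$, and
$$F_j-\kappa=(q-q_0)+(\kappa-q_0)(F_i-1).$$
Hence both $F_i-1$ and $F_j-\kappa$ have the form
$$H(s)=\int_{|\omega|\ge\lambda}e^{\mathrm i\omega s}\,d\Omega(\omega), \tag{12}$$
where the total variation of $\Omega$ is bounded by a constant independent of $\lambda$.

**Step 3: the problems.** For a unit vector $\theta\in\mathbb R^n$, write $s=\langle\theta,z\rangle$ and $E=\{z:\|z\|^2\le4n\}$. Give $(z,Y')$ the density $\mathbb 1_E(z)F_{Y'}(s)/A$ with respect to the standard Gaussian measure times counting measure on $\{i,j\}$. The normalizer $A$ does not depend on $\theta$. Put
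$$X=\big(zz^\top/(4n),\,1\big)/\sqrt2\in\mathbb R^{n^2+1}.$$
Let $Y=j$ if $|s|\le1/(4\lambda)$, and $Y=i$ otherwise.

Almost surely, class $i$ has $|s|\ge1/(2\lambda)$. Class $j$ is never flipped, and class $i$ is flipped with probability $F_j/(F_i+F_j)\le2\kappa$. The vector $(\theta\theta^\top,-5/(128n^2))$, after normalization, separates the two classes with margin at least $1/(100n^2)\ge\gamma$. The constant coordinate separates each of them from the absent classes. Thus (A1), (A2) and (A4) hold with $N=1/\gamma$ when $\gamma$ is small.

**Step 4: indistinguishability.** For $H$ as in (12), write $H_\theta(z)=H(\langle\theta,z\rangle)$. Inner products of functions are taken in Gaussian $L^2$. If $|\langle\theta,\theta'\rangle|\le1/2$, the Gaussian characteristic function gives
$$|\langle H_\theta,H_{\theta'}\rangle|=O\Big(\sup_{|\omega|,|\omega'|\ge\lambda}e^{-(\omega^2+\omega'^2)/4}\Big)=O(e^{-n/2}).$$
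For all pairs, this inner product is $O(1)$. Independent uniform unit vectors satisfy $|\langle\theta,\theta'\rangle|>1/2$ with probability at most $2e^{-n/8}$. By the Cauchy–Schwarz inequality, every $\psi$ with $|\psi|\le1$ therefore satisfies
$$\mathbb E_\theta\langle\psi,H_\theta\rangle^2=\langle\psi\otimes\psi,\ \mathbb E_\theta H_\theta\otimes H_\theta\rangle\le\big(\mathbb E_{\theta,\theta'}\langle H_\theta,H_{\theta'}\rangle^2\big)^{1/2}=O(e^{-n/16}). \tag{13}$$
The event $E$ has Gaussian probability at least $3/4$. Applying (13) to $\psi=\mathbb 1_E$ shows that $A\in[1/2,2]$ for large $n$.

Let $\nu$ be the reference measure obtained by replacing $(F_i,F_j)$ by $(1,\kappa)$ in Step 3, and put $\tau=e^{-n/64}$. By (13) and Markov's inequality, a fixed query differs from its integral under $\nu$ by more than $\tau$ with probability $O(e^{-n/32})$ over $\theta$.

The oracle returns the integral under $\nu$ whenever this is a valid answer, and the true value otherwise. Fix the coins of an algorithm of cost at most $e^{n/64}$. Run it on the reference answers, stopping at its query budget. Its queries and its output $\widehat f$ are then independent of $\theta$.

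By a union bound, for a $1-o(1)$ fraction of $\theta$, the actual run coincides with this run. We include in this union bound the two further queries $\mathbb 1[\widehat f(X)\ne Y']$ and $\mathbb 1[Y'=j]$.

**Step 5: the error.** Since $\kappa\le1$, we have $\nu(\widehat f(X)\ne Y')\ge\nu(Y'=j)$. For the above $\theta$, it follows that
$$\mathbb P(\widehat f(X)\ne Y')\ge\mathbb P(Y'=j)-2\tau.$$
Also, $\mathbb P(Y\ne Y')=\mathbb P(Y'=j)-\mathbb P(Y=j)$. Hence
$$\mathbb P(\widehat f(X)\ne Y)\ge\mathbb P(Y=j)-2\tau .$$

Conditionally on any $|s|\le1$, the event $E$ has Gaussian probability at least $3/4$. Since $\int q=\kappa/\lambda$, we obtain
$$\mathbb P(Y=j)=\Omega(\kappa/\lambda)=\Omega(\gamma^{1/4}).$$
Averaging over the coins yields a single $\theta$ for which the error is $\Omega(\gamma^{1/4})$ with probability at least $1/2$. □

## Appendix B: Polynomials That Single Out the True Class

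We prove Lemma 4 by the rational approximation method of [17], [18].

*Proof.* Let $n=\lceil\log_2N\rceil$, and define
$$q(s)=\prod_{u=0}^n(1+4^us^2),\qquad R(s)=\frac14\sum_{u=0}^n\frac{2^us}{1+4^us^2}.$$
The polynomial $q$ is even and at least one. The function $R$ is odd. Both $q$ and $qR$ are polynomials of degree $O(L)$ with coefficient norm $e^{O(L^2)}$.

The inequality $z/(1+z^2)\le\min\{z,1/z\}$ for $z>0$ and two geometric sums give $|R|\le1$. For $s\in[1/N,1]$, some $u$ satisfies $2^us\in[1,2]$. Hence $R(s)\ge1/10$ on this interval.

By the Weierstrass theorem, there is a polynomial $\vartheta$, depending only on $k$, such that
$$|\vartheta|\le1\ \text{ on }[-1,1],\qquad \vartheta\ge1-\tfrac1{2k}\ \text{ on }[\tfrac1{10},1],\qquad|\vartheta|\le\tfrac1{4k}\ \text{ on }[-1,-\tfrac1{10}].$$
Write $s_{jl}=\langle a_{jl},x\rangle$, and put
$$G_0=\prod_{j<l,\ j,l\in I}q(s_{jl})^{\deg\vartheta},\qquad G_j=2G_0\prod_{l\in I\setminus\{j\}}\vartheta\big(R(s_{jl})\big).$$
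The factor $G_0$ clears all denominators. Since $\|s_{jl}\|_1\le N$, each $G_j$ is a polynomial of degree $O(L)$ with $\|G_j\|_1\le e^{O(L^2)}$.

On class $y\in I$, we have $s_{yl}\ge1/N$ for all $l\ne y$. Therefore,
$$G_y\ge2G_0\big(1-\tfrac1{2k}\big)^k\ge G_0\ge1.$$
For $j\ne y$, the factor indexed by $l=y$ has magnitude at most $1/(4k)$. Thus $|G_j|\le G_0/(2k)\le G_y/(2k)$. □
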